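# Mutual Aiming without a Convex Lyapunov Function in Fractional Order Systems: Lower Bounds and Exact Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gomoyunov's mutual aiming procedure between a conflict-controlled system with the Caputo derivative of an order $\alpha\in(0,1)$ and its guide, with the aiming vector $x-y$ replaced by $p(x-y)$. For $p(s)=s$, the worst-case deviation in the limit of fine partitions is known to be at most proportional to the initial distance $d$. Among continuous positively homogeneous maps vanishing only at the origin, we prove that this estimate holds for all systems exactly when $p$ is directed along the gradient of a convex homogeneous Lyapunov function. For every other such map, one fixed system gives a lower bound $cd^\gamma$ with $\gamma<1$. For maps $p(s)=As+O(\|s\|^2)$, where $A$ has a positive definite symmetric part, we find the exact worst-case order. If the sector angle of $A$ is less than $(1-\alpha)\pi/2$, the order is $d^\gamma$, where $\gamma\in(2\alpha/(1+\alpha),1]$ is determined by the argument of $\Gamma(z+\alpha)/\Gamma(z)$. Otherwise, the deviation need not tend to zero with $d$. The upper bound follows from a weighted Lyapunov inequality for a class of nonlinear non-gradient fields.

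## Introduction

In control with a guide [10], the motion $x(\cdot)$ of a system under disturbances is kept near the motion $y(\cdot)$ of a model by choosing controls that are extremal in the direction $x-y$. Gomoyunov [7] carried this construction over to systems with the Caputo derivative of an order $\alpha\in(0,1)$. He proved that, for all sufficiently fine partitions of the time interval,
$$\|x(\cdot)-y(\cdot)\|_\infty\le\varepsilon+K\|x(0)-y(0)\|. \tag{0.1}$$
The procedure was later used to approximate fractional order systems and differential games [8, 9].

The proof of (0.1) rests on the inequality ${}^CD^\alpha V(s)\le\langle\nabla V(s),{}^CD^\alpha s\rangle$ for convex $V$. For smooth motions, this inequality was obtained in [1, 2] in the quadratic case and in [3] in the convex case. The smoothness assumption was removed in [7, 17]; see [16] for a recent account. The inequality allows one to aim along $\nabla V(x-y)$ as well. It gives nothing for a vector $p(x-y)$ that is not directed along the gradient of a convex function. Such a vector appears, for instance, when $x-y$ is measured in slightly rotated axes.

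We determine how far (0.1) extends in this direction. Theorem 3.1 is a converse to the method of [7]: for a continuous positively homogeneous map $p$ vanishing only at the origin, either there is a convex Lyapunov function, or (0.1) fails by a power of the initial distance. Theorem 6.1 gives the exact power for smooth maps whose Jacobian at the origin has a positive definite symmetric part. In particular, an arbitrarily small rotation of the aiming vector destroys (0.1), while a Hölder estimate survives. Theorem 5.1 proves the same estimate for nonlinear Lipschitz perturbations, of the corresponding size, of gradients of strongly convex functions. All lower bounds are obtained on one system. To our knowledge, neither the converse theorem nor the exponent has appeared before.

Several ingredients have predecessors. The critical angle $(1-\alpha)\pi/2$ is the expected one: it complements the phase $\alpha\pi/2$ in Matignon's stability criterion [12] and in the coercivity estimate of Ervin and Roop [6]. Our subject is what happens below this angle in the uniform norm. The need for a gradient structure in multiplier inequalities was observed by Safonov and Kulkarni [15]. Our construction of a Lyapunov function is a multiplicative version of Rockafellar's construction for cyclically monotone maps [14, § 24], as in the theory of homothetic preferences [18]. The new step there is that Caputo dynamics can realize the required chains. Power weights have been used for sharp regularity results for elliptic systems [11] and, together with the Mellin transform, for weighted positivity of the fractional Laplacian [5].

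Sect. 1 collects auxiliary facts. Sect. 2 describes the procedure and the test system. Sect. 3 treats homogeneous maps. The weighted inequality is proved in Sect. 4 and applied in Sect. 5. Sect. 6 gives the matching lower bounds. Examples and final remarks are in Sect. 7 and 8.

## 1. Notation and Auxiliary Facts

Fix $n\ge2$, $\alpha\in(0,1)$ and $T>0$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the essential supremum norm. The letters $C$ and $c$ in estimates denote positive constants that may change from line to line. For $\beta>0$, let
$$(I^\beta w)(t)=\frac1{\Gamma(\beta)}\int_0^t(t-\tau)^{\beta-1}w(\tau)\,d\tau .$$
Then $I^\beta I^{\beta'}=I^{\beta+\beta'}$. As in [7], the equality ${}^CD^\alpha s=w$ means that $s=s(0)+I^\alpha w$ with $w\in L^\infty$. On any interval,
$$\|(I^\alpha w)(t)-(I^\alpha w)(\tau)\|\le H\|w\|_\infty|t-\tau|^\alpha,\qquad H=2/\Gamma(1+\alpha). \tag{1.1}$$
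This remains true when $I^\alpha w$ is extended by zero to negative times.

Let $E_{\alpha,\beta}$ be the Mittag-Leffler function and $E_\alpha=E_{\alpha,1}$. The fractional Gronwall lemma [4, Lemma 6.19] states that a continuous function $\varphi\ge0$ with $\varphi\le\varepsilon+\lambda I^\alpha\varphi$ on $[0,T]$ satisfies $\varphi\le\varepsilon E_\alpha(\lambda T^\alpha)$.

**Proposition 1.1.** *Let $V:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, and let ${}^CD^\alpha s=w$. Then*
$$V(s(t))-V(s(0))\le\big(I^\alpha\langle\nabla V(s),w\rangle\big)(t),\qquad t\in[0,T].$$

*Proof.* If $\nabla V$ is locally Lipschitz, this is the integrated form of [7, Lemma 3.1], applied to $V(s(0)+\cdot)-V(s(0))$. In general, mollify $V$. The mollifications are convex and converge to $V$ locally uniformly together with their gradients. □

For $m\in\mathbb C$ and $\varphi\in L^\infty$, summation of the Neumann series shows that the solution of ${}^CD^\alpha\sigma=m\sigma+\varphi$, $\sigma(0)=1$, is
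$$\sigma(t)=E_\alpha(mt^\alpha)+\int_0^t(t-\tau)^{\alpha-1}E_{\alpha,\alpha}(m(t-\tau)^\alpha)\varphi(\tau)\,d\tau. \tag{1.2}$$
By [13, Theorem 1.3], $E_{\alpha,\beta}(\zeta)=\alpha^{-1}\zeta^{(1-\beta)/\alpha}\exp(\zeta^{1/\alpha})+O(|\zeta|^{-1})$ as $|\zeta|\to\infty$, uniformly in $|\arg\zeta|\le\alpha\pi/2$. Hence, for $\operatorname{Re}z>0$ and $t>0$,
$$\Big|E_\alpha(z^\alpha t^\alpha)-\frac{e^{zt}}\alpha\Big|\le C,\qquad
\Big|t^{\alpha-1}E_{\alpha,\alpha}(z^\alpha t^\alpha)-\frac{z^{1-\alpha}e^{zt}}\alpha\Big|\le Ct^{\alpha-1}, \tag{1.3}$$
where $C$ depends only on $\alpha$.

## 2. Mutual Aiming with a General Aiming Map

### 2.1. The Procedure

The system and the guide are
$${}^CD^\alpha x=g(t,x,u,v),\qquad {}^CD^\alpha y=g(t,y,\tilde u,\tilde v),\qquad t\in[0,T].$$
Here $x,y\in\mathbb R^n$. The realizations $u,\tilde u$ and $v,\tilde v$ are measurable and take values in compact sets $P$ and $Q$, respectively. By a *system* we always mean one that satisfies the assumptions of [7]:

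- $(g.1)$ $g$ is continuous.
- $(g.2)$ $g$ is Lipschitz in $x$ on bounded sets, uniformly in the other variables.
- $(g.3)$ $\|g(t,x,u,v)\|\le c_g(1+\|x\|)$.
- $(g.4)$ $\min_{u\in P}\max_{v\in Q}\langle l,g(t,x,u,v)\rangle=\max_{v\in Q}\min_{u\in P}\langle l,g(t,x,u,v)\rangle$ for all $t,x$ and $l\in\mathbb R^n$.

Initial states are taken in a fixed ball of radius $R_0>0$ centered at the origin. By [7, Proposition 4.1], motions exist, are unique, and are uniformly bounded and uniformly $\alpha$-Hölder.

An *aiming map* is a continuous map $p:\mathbb R^n\to\mathbb R^n$ with $p(0)=0$. Put $s=x-y$. Given a partition $\Delta=\{\tau_j\}$ of $[0,T]$, we use on $[\tau_j,\tau_{j+1})$ the constant controls
$$\begin{aligned}
u_j&\in\operatorname*{argmin}_{u\in P}\max_{v\in Q}\langle p(s(\tau_j)),g(\tau_j,x(\tau_j),u,v)\rangle,\\
\tilde v_j&\in\operatorname*{argmax}_{\tilde v\in Q}\min_{\tilde u\in P}\langle p(s(\tau_j)),g(\tau_j,x(\tau_j),\tilde u,\tilde v)\rangle.
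\end{aligned}\tag{2.1}$$
Only the direction of $p$ matters. The procedure of [7] is the case $p(s)=s$.

**Definition 2.1.** For $d\in(0,1]$, let $\mathcal E(d,\delta)$ be the supremum of $\|s\|_\infty$ over initial states with $\|s(0)\|\le d$, partitions of diameter at most $\delta$, realizations $v,\tilde u$, and choices in (2.1). The *worst-case deviation* is $\mathcal E(d)=\lim_{\delta\downarrow0}\mathcal E(d,\delta)$.

Thus (0.1) gives $\mathcal E(d)\le Kd$ for $p(s)=s$. Since $\mathcal E$ is nondecreasing, it suffices to prove the lower bounds below for small $d$.

**Proposition 2.1.** *For any system and any aiming map, there are $M,\lambda>0$ and a function $\eta\ge0$ with $\eta(\delta)\to0$ as $\delta\downarrow0$ such that, under procedure (2.1) with a partition of diameter at most $\delta$, the function $w={}^CD^\alpha s$ satisfies*
$$\|s\|_\infty\le M,\qquad\|w\|_\infty\le M,\qquad\langle p(s),w\rangle\le\lambda\|p(s)\|\|s\|+\eta(\delta)\quad\text{a.e.}$$

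*Proof.* We argue as in [7, Theorem 5.1]. The first two bounds follow from the boundedness of motions. The expression
$$\langle p(s),g(t,x,u_j,v)-g(t,x,\tilde u,\tilde v_j)\rangle$$
is nonpositive at $(t,x,s)=(\tau_j,x(\tau_j),s(\tau_j))$ for all $v,\tilde u$, by (2.1) and $(g.4)$. The functions $p$ and $g$ are uniformly continuous on compact sets, and the motions are equicontinuous. Hence the expression is at most some $\eta(\delta)\to0$ at $(t,x(t),s(t))$ for $t\in[\tau_j,\tau_{j+1})$. Replacing $x$ by $y$ in the second occurrence of $g$ changes it by at most $\lambda\|p(s)\|\|s\|$, by $(g.2)$. □

### 2.2. The Test System

Let $P$ be the unit sphere and $Q$ the closed unit ball of $\mathbb R^n$, and let
$$g(t,x,u,v)=x+g_0(u,v),\qquad g_0(u,v)=v-\max\{0,\langle u,v\rangle\}\,u. \tag{2.2}$$
The set $g_0(u,Q)$ is the half-ball $\{v\in Q:\langle u,v\rangle\le0\}$. So, for $l\ne0$, we have $\max_v\langle l,g_0(u,v)\rangle\ge0$, with equality exactly for $u=l/\|l\|$. Further, $g_0(u,0)=0$, and $g_0(v/\|v\|,v)=0$ for $v\neq 0$. Therefore $\max_v\min_u\langle l,g_0(u,v)\rangle=0$, and $(g.1)$–$(g.4)$ hold.

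**Proposition 2.2.** *Let $\Delta$ be a partition, and let ${}^CD^\alpha x=x+v$ on $[0,t_*]\subset[0,T]$, where $\|v\|_\infty\le1$. Suppose that, for every $j$ and almost every $t\in[\tau_j,\tau_{j+1})\cap[0,t_*]$, either $v(t)=0$, or*
$$p(x(\tau_j))\ne0\quad\text{and}\quad\langle p(x(\tau_j)),v(t)\rangle\le0.$$
*Then, for a suitable $\tilde u$, procedure (2.1) in system (2.2) produces the motions $x$ and $y\equiv0$ on $[0,t_*]$.*

*Proof.* Take $y(0)=0$. On each step, choose $\tilde u$ with $g_0(\tilde u,\tilde v_j)=0$. Then $y\equiv0$. If $p(x(\tau_j))\ne0$, then $u_j$ is its direction. In both cases of the hypothesis, $g_0(u_j,v(t))=v(t)$. The claim follows by induction on $j$ and uniqueness of motions. □

All lower bounds will be derived from this proposition. They hold for every sufficiently fine partition and for every rule of choice in (2.1).

## 3. Homogeneous Aiming Maps

In this section, the aiming map satisfies
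$$p(\Lambda s)=\Lambda p(s)\ \text{ for }\Lambda>0,\qquad p(s)\ne0\ \text{ for }s\ne0. \tag{3.1}$$

### 3.1. Strict Motions

**Definition 3.1.** A function $s=a+I^\alpha w$ on an interval $[0,t_1]$ of any positive length, with $w\in L^\infty$, is a *strict motion* if $\operatorname{ess\,sup}\langle p(s),w\rangle<0$. We write $a\to b$ if some strict motion starts at $a$ and ends at $b$.

Rescaling time and multiplying by a positive number both preserve strictness. Because of memory, strict motions cannot simply be joined. They can be joined if the second one is run fast enough.

**Proposition 3.1.** *Let $s=b+I^\alpha w$ be a strict motion on $[0,1]$ ending at $b'$. There is $\varepsilon>0$ with the following property. Let $\Lambda,h>0$, let $\bar s=a+I^\alpha\bar w$ be a strict motion on $[0,t_1]$ ending at $\Lambda b$, and let $h^\alpha\|\bar w\|_\infty\le\varepsilon\Lambda$. Then $\bar s$ extends to a strict motion on $[0,t_1+h]$ ending at $\Lambda b'$, with*
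$$\|\bar w(t)\|\le\Lambda h^{-\alpha}(\|w\|_\infty+1)\quad\text{for a.e. }t\in(t_1,t_1+h].$$
*In particular, the relation $\to$ is transitive.*

*Proof.* Let $s^0$ be the continuation of $\bar s$ obtained by extending $\bar w$ by zero. Put
$$r(\tau)=\Lambda^{-1}\big(s^0(t_1+h\tau)-s^0(t_1)\big),\qquad\tau\in[0,1].$$
By (1.1), $\|r\|_\infty\le H\varepsilon$. Now extend $\bar w$ by
$$\bar w(t_1+h\tau)=\Lambda h^{-\alpha}\big(w(\tau)-\Gamma(1+\alpha)r(1)\big).$$
Then $\bar s(t_1+h\tau)=\Lambda\big(s(\tau)+r(\tau)-\tau^\alpha r(1)\big)$, which equals $\Lambda b'$ at $\tau=1$. On the added interval,
$$\langle p(\bar s),\bar w\rangle=\Lambda^2h^{-\alpha}\langle p(s+O(\varepsilon)),\,w+O(\varepsilon)\rangle .$$
For small $\varepsilon\le1/2$, depending only on $p$ and $s$, the essential supremum of this expression is negative, and the bound on $\bar w$ holds. □

Suppose now that
$$\langle p(s),s\rangle>0\quad\text{for all }s\ne0. \tag{3.2}$$
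By compactness, there is $\rho_0\in(0,\pi/2)$ such that $\langle p(b),a\rangle>0$ whenever the angle between nonzero vectors $a$ and $b$ is at most $\rho_0$. We call such vectors *adjacent*.

**Proposition 3.2.** *Assume (3.2). If $a$ and $b$ are adjacent, then $a\to\Lambda b$ for every $\Lambda$ with*
$$0<\Lambda<\frac{\langle p(b),a\rangle}{\langle p(b),b\rangle}.$$

*Proof.* We move to the ray through $b$ and stay on it until the transition is nearly forgotten. Let $\chi(t)=\min\{t^\alpha,1\}$ and
$$\varphi(t)=(I^{1-\alpha}\dot\chi)(t)=\frac\alpha{\Gamma(1-\alpha)}\int_0^{\min\{t,1\}}\tau^{\alpha-1}(t-\tau)^{-\alpha}d\tau .$$
Then $I^\alpha\varphi=\chi$. The function $\varphi$ equals $\Gamma(1+\alpha)$ on $(0,1]$ and is positive and decreasing afterwards.

Choose $\Lambda'$ with $\Lambda<\Lambda'<\langle p(b),a\rangle/\langle p(b),b\rangle$. Choose $\varepsilon\in(0,\Lambda)$ so small that $\langle p(e),\varepsilon b-a\rangle<0$ for all unit vectors $e$ adjacent to $a$. Put
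$$w(t)=\varphi(t)(\varepsilon b-a)\ \text{ for }t\le1,\qquad w(t)=\varphi(t)(\Lambda'b-a)\ \text{ for }t>1,$$
and $s=a+I^\alpha w$. For $t\le1$, the point $s(t)$ runs over the segment $[a,\varepsilon b]$, all points of which are adjacent to $a$. For $t\ge1$,
$$s(t)=\big(\Lambda'-(\Lambda'-\varepsilon)(t^\alpha-(t-1)^\alpha)\big)\,b .$$
The coefficient of $b$ increases from $\varepsilon$ to $\Lambda'$, and $\langle p(b),\Lambda'b-a\rangle<0$. Thus $s$ is strict on every bounded interval and passes through $\Lambda b$. □

### 3.2. Necessity of a Convex Lyapunov Function

**Definition 3.2.** A *convex Lyapunov function* for $p$ is a convex function $V\in C^1(\mathbb R^n)$, positively homogeneous of degree two, such that, for every $s\ne0$, $V(s)>0$ and $\nabla V(s)$ is a positive multiple of $p(s)$.

**Theorem 3.1.** *Let an aiming map $p$ satisfy (3.1).*

*(i) If $p$ has a convex Lyapunov function, then for every system there is $K$ such that $\mathcal E(d)\le Kd$ for all $d\in(0,1]$.*

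*(ii) Otherwise, there are $c>0$ and $\gamma\in(0,1)$ such that system (2.2) satisfies $\mathcal E(d)\ge cd^\gamma$ for all $d\in(0,1]$.*

*Proof.* (i) The procedures with $p$ and with $\nabla V$ coincide. By homogeneity, $V(s)$ is comparable to $\|s\|^2$, and $\|\nabla V(s)\|\|s\|\le CV(s)$. Propositions 1.1 and 2.1 give
$$V(s)\le C(d^2+\eta(\delta))+CI^\alpha V(s).$$
It remains to apply the Gronwall lemma.

(ii) Suppose that $\langle p(e),e\rangle\le0$ for a unit vector $e$. Take $x(0)=de$ and $v\equiv e$ in Proposition 2.2. The motion stays on the ray through $e$, and $\mathcal E(d)\ge T^\alpha/\Gamma(1+\alpha)$. So we may assume (3.2).

*Step 1: there are a unit vector $a$ and $\Lambda>1$ with $a\to\Lambda a$.* Assume the contrary. Fix a unit vector $e$ and put
$$\Phi(a)=\sup\{\Lambda>0:a\to\Lambda e\}\ \text{ for }a\ne0,\qquad\Phi(0)=0.$$
Any two directions are joined by a finite chain of adjacent ones. By Propositions 3.1 and 3.2, the set under the supremum is nonempty, and $e\to\Lambda_0a$ for some $\Lambda_0>0$. If $a\to\Lambda e$, then $e\to\Lambda_0\Lambda e$, and so $\Lambda\le1/\Lambda_0$. Thus $0<\Phi(a)<\infty$. The function $\Phi$ is positively homogeneous of degree one.

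Put $l(b)=\Phi(b)p(b)/\langle p(b),b\rangle$. Proposition 3.2 and transitivity give
$$\Phi(a)\ge\langle l(b),a\rangle\ \text{ for adjacent }a,b,\qquad\Phi(b)=\langle l(b),b\rangle.$$
On a small ball around any nonzero point, $\Phi$ is therefore a maximum of linear functions. So it is convex and continuous there, and $l$ is continuous as well. For adjacent $a,b$, we have
$$\langle l(b),a-b\rangle\le\Phi(a)-\Phi(b)\le\langle l(a),a-b\rangle,$$
which shows that $\nabla\Phi=l$ away from the origin.

By homogeneity, $V=\Phi^2/2$ belongs to $C^1(\mathbb R^n)$. It is convex on every segment that misses the origin and, by continuity, on every segment. Hence $V$ is a convex Lyapunov function for $p$, a contradiction.

*Step 2: iteration.* Let $s=a+I^\alpha w$ be a strict motion on $[0,1]$ ending at $\Lambda a$. Take $\varepsilon$ from Proposition 3.1 and put $M_1=\|w\|_\infty+1$. Fix $h\in(0,1)$ with $M_1h^\alpha\le\varepsilon$ and $h/(1-h)\le T$.

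We build a strict motion $\bar s=da+I^\alpha\bar w$ in stages. Stage $k$ has duration $h^k$ and ends at $d\Lambda^ka$, and on the first $k$ stages
$$\|\bar w\|_\infty\le M_1d\Lambda^{k-1}h^{-\alpha k}.$$
The first stage is $ds(t/h)$. Proposition 3.1 supplies stage $k+1$, because $h^{\alpha(k+1)}M_1d\Lambda^{k-1}h^{-\alpha k}\le\varepsilon d\Lambda^k$.

On the first $k$ stages, the function $v=\bar w-\bar s$ satisfies $\|v\|_\infty\le Cd(\Lambda h^{-\alpha})^k$. Stop at the largest $k$ for which this bound is at most one. By (3.2), $\operatorname{ess\,sup}\langle p(\bar s),v\rangle<0$. Since $p(\bar s(\cdot))$ is uniformly continuous, Proposition 2.2 applies to $x=\bar s$ for all sufficiently fine partitions. Consequently,
$$\mathcal E(d)\ge d\Lambda^k\ge cd^\gamma,\qquad\gamma=1-\frac{\ln\Lambda}{\ln(\Lambda h^{-\alpha})}\in(0,1).\qquad\square$$

## 4. A Weighted Lyapunov Inequality

### 4.1. The Exponent

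Put
$$\theta_\alpha=\frac{(1-\alpha)\pi}2,\qquad G(z)=\frac{\Gamma(z+\alpha)}{\Gamma(z)},\qquad
\Theta(\nu)=\frac\pi2-\sup_{\omega\in\mathbb R}|\arg G(\nu+i\omega)|,\quad\nu>0.$$

**Proposition 4.1.** *The function $\Theta$ is a continuous increasing bijection of $(0,(1-\alpha)/2)$ onto $(0,\theta_\alpha)$. For $\nu$ in this interval, the supremum is attained at some $\omega>0$. Moreover,*
$$\Theta(\nu)\sim2\sqrt{c_\alpha\nu}\ \text{ as }\nu\downarrow0,\qquad c_\alpha=\sum_{k\ge0}\Big(\frac1{k+\alpha}-\frac1{k+1}\Big).$$

*Proof.* By symmetry, it suffices to consider $\omega>0$. Euler's product for the gamma function gives
$$\arg G(\nu+i\omega)=\sum_{k\ge0}\int_0^\alpha\frac{\omega\,dr}{(\nu+k+r)^2+\omega^2}>0. \tag{4.1}$$
Since $\int_0^\infty\omega(r^2+\omega^2)^{-1}dr=\pi/2$, we obtain
$$\vartheta(\nu,\omega):=\frac\pi2-\arg G(\nu+i\omega)=\arctan\frac\nu\omega+\sum_{k\ge0}\int_\alpha^1\frac{\omega\,dr}{(\nu+k+r)^2+\omega^2}>0. \tag{4.2}$$
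Differentiating (4.1) and comparing with a telescoping sum, we get
$$0<\partial_\nu\vartheta\le\frac{\omega}{\nu^2+\omega^2}\le\frac1{2\nu}.$$
So $\Theta=\inf_\omega\vartheta$ is continuous.

As $\omega\downarrow0$, we have $\vartheta\to\pi/2$. The expansion $G(z)=z^\alpha\big(1+\alpha(\alpha-1)/(2z)+O(|z|^{-2})\big)$ gives
$$\vartheta(\nu,\omega)=\theta_\alpha-\frac\alpha\omega\Big(\frac{1-\alpha}2-\nu\Big)+O(\omega^{-2}),\qquad\omega\to\infty. \tag{4.3}$$
Hence, for $\nu<(1-\alpha)/2$, the infimum is attained and lies in $(0,\theta_\alpha)$. It follows that $\Theta$ is strictly increasing there.

For $\nu=(1-\alpha)/2$, we have $z+\alpha=1-\bar z$. The reflection formula gives $G(z)=\pi^{-1}|\Gamma(1-z)|^2\sin\pi z$. Thus $\tan\vartheta=\tan\theta_\alpha\coth\pi\omega$ and $\Theta((1-\alpha)/2)=\theta_\alpha$.

Finally, the choice $\omega=\sqrt{\nu/c_\alpha}$ in (4.2) shows that $\Theta(\nu)\le2\sqrt{c_\alpha\nu}$. For $\nu\le1$, the sum in (4.2) is at least $(1-\alpha)\arctan(\omega/2)$. Therefore, as $\nu\downarrow0$, any minimizing $\omega$ satisfies $\omega\to0$ and $\nu/\omega\to0$. At such points, $\vartheta=(1+o(1))(\nu/\omega+c_\alpha\omega)\ge(2+o(1))\sqrt{c_\alpha\nu}$. □

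For $\theta\in(0,\theta_\alpha)$, define
$$\mu=\mu(\theta)=\Theta^{-1}(\theta)\in\Big(0,\frac{1-\alpha}2\Big),\qquad\gamma=\gamma(\theta)=\frac\alpha{\alpha+\mu(\theta)}, \tag{4.4}$$
and put $\gamma(0)=1$. As $\theta$ runs from $0$ to $\theta_\alpha$, the exponent decreases continuously from $1$ to $2\alpha/(1+\alpha)$. For small angles, $1-\gamma(\theta)\sim\theta^2/(4\alpha c_\alpha)$.

### 4.2. The Inequality

Let $\mathcal P_\theta$ be the class of aiming maps of the form
$$p(s)=s+\nabla U(s)+f(s),$$
where $U\in C^1(\mathbb R^n)$ is convex and $f$ is Lipschitz with the constant $\sin\theta$. The map $f$ need not be a gradient.

**Lemma 4.1.** *Let $\theta\in(0,\theta_\alpha)$, $p\in\mathcal P_\theta$ and $x=I^\alpha w$ with $w\in L^\infty$. Put $J_\nu=I^{\alpha+2\nu}\langle p(x),w\rangle$. Then $J_\mu\ge0$, and, for $t\in[0,T]$,*
$$\|x(t)\|\le C\,\|w\|_\infty^{1-\gamma}\,J_\mu(t)^{\gamma/2}, \tag{4.5}$$
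$$(I^{2\nu}\|x\|^2)(t)\le C_\nu J_\nu(t),\qquad\mu<\nu<(1-\alpha)/2. \tag{4.6}$$
*Here $C$ depends only on $\alpha,\theta$, and $C_\nu$ only on $\alpha,\theta,\nu$.*

The limiting case $\mu=0$, $\gamma=1$ of (4.5) corresponds to the estimate $\|x\|^2\le2I^\alpha\langle x,w\rangle$ used in [7].

*Proof.* Moving a constant vector from $\nabla U$ to $f$, we may assume that $\nabla U(0)=f(0)=0$ and $U(0)=0$. Then $U\ge0$, and Proposition 1.1 gives
$$I^{\alpha+2\nu}\langle\nabla U(x),w\rangle\ge I^{2\nu}U(x)\ge0.$$
So it suffices to treat the case $U=0$. Put $\kappa=\sin\theta$. Fix $t>0$ and $\nu\in[\mu,(1-\alpha)/2)$.

*Step 1: logarithmic time.* Extend $x$ and $w$ by zero to negative times. For $\rho\in\mathbb R$, set
$$X(\rho)=x(t-e^{-\rho}),\qquad Y(\rho)=f(X(\rho)),\qquad W(\rho)=e^{-\alpha\rho}w(t-e^{-\rho}).$$
These functions are bounded and vanish for $\rho<-\ln t$. A change of variables turns $x=I^\alpha w$ into
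$$X(\rho)=\int_0^\infty k(r)W(\rho-r)\,dr,\qquad k(r)=\frac{(1-e^{-r})^{\alpha-1}}{\Gamma(\alpha)}. \tag{4.7}$$
By the beta integral,
$$\int_0^\infty e^{-zr}k(r)\,dr=\frac1{G(z)},\qquad\operatorname{Re}z>0. \tag{4.8}$$
Write $z=\nu+i\omega$, $G=G(z)$ and $\hat X(\omega)=\int_{\mathbb R}e^{-z\rho}X(\rho)\,d\rho$, and similarly for $Y$ and $W$. Then $\hat W=G\hat X$, and Plancherel's theorem gives
$$\Gamma(\alpha+2\nu)J_\nu(t)=\int e^{-2\nu\rho}\langle X+Y,W\rangle\,d\rho
\ge\frac1{2\pi}\int\big(\operatorname{Re}G\,\|\hat X\|^2-|G|\,\|\hat X\|\|\hat Y\|\big)\,d\omega. \tag{4.9}$$
The integrals converge, since $\hat X,\hat Y,\hat W\in L^2$.

*Step 2: the nonlinear term.* Another beta integral and an integration by parts give
$$G(z)=\frac z{\Gamma(1-\alpha)}\int_0^\infty\frac{e^{-zr}\,dr}{(e^r-1)^\alpha}=\int_0^\infty(1-e^{-zr})\ell(r)\,dr,\qquad
\ell(r)=\frac{\alpha e^r(e^r-1)^{-1-\alpha}}{\Gamma(1-\alpha)}.$$
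Since $2\operatorname{Re}(1-e^{-zr})=|1-e^{-zr}|^2+1-e^{-2\nu r}$, the theorems of Tonelli and Plancherel yield
$$\frac1\pi\int\operatorname{Re}G\,\|\hat X\|^2d\omega
=\int e^{-2\nu\rho}\Big(G(2\nu)\|X(\rho)\|^2+\int_0^\infty\|X(\rho)-X(\rho-r)\|^2\ell(r)\,dr\Big)d\rho.$$
The same identity holds for $Y$. As $f$ is $\kappa$-Lipschitz and $f(0)=0$, we obtain the usual contraction property of a Dirichlet form:
$$\int\operatorname{Re}G\,\|\hat Y\|^2d\omega\le\kappa^2\int\operatorname{Re}G\,\|\hat X\|^2d\omega. \tag{4.10}$$

By the definition of $\Theta$, we have $\operatorname{Re}G\ge|G|\sin\Theta(\nu)\ge\kappa|G|$. Hence
$$|G|\,\|\hat X\|\|\hat Y\|\le\frac{\kappa|G|}2\|\hat X\|^2+\frac{\operatorname{Re}G}{2\kappa^2}\|\hat Y\|^2.$$
Together with (4.9) and (4.10), this gives
$$\Gamma(\alpha+2\nu)J_\nu(t)\ge\frac1{4\pi}\int q_\nu\,\|\hat X\|^2d\omega,\qquad q_\nu(\omega)=\operatorname{Re}G-\kappa|G|\ge0. \tag{4.11}$$
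The function $q_\nu$ is real analytic, since $G\ne0$. It tends to $+\infty$ as $|\omega|\to\infty$, by (4.3) and $\theta<\theta_\alpha$. For $\nu>\mu$, it has no zeros, so it is bounded away from zero. Since $\int\|\hat X\|^2d\omega=2\pi\Gamma(2\nu)(I^{2\nu}\|x\|^2)(t)$, inequality (4.6) follows.

*Step 3: the critical weight.* Let $\nu=\mu$. The function $q_\mu$ has finitely many zeros, each of finite order. Choose a nonzero real polynomial $\Pi$ with only real roots such that $\Pi^2/q_\mu$ is locally bounded. Take a nonzero smooth function $\chi\ge0$ with compact support, and put $\psi=\Pi(-i\,d/d\rho)\chi$. Its Fourier transform is $\mathcal F\psi=\Pi\,\mathcal F\chi$. Therefore
$$\int\frac{|\mathcal F\psi|^2}{q_\mu}\,d\omega<\infty,\qquad
\int\psi(\rho)e^{\mu\rho}d\rho=\Pi(i\mu)\int\chi(\rho)e^{\mu\rho}d\rho\ne0. \tag{4.12}$$

Evaluate the convolution of $\psi$ with $e^{-\mu\rho}X(\rho)$ at the point $-\ln h$, where $h>0$. Fourier inversion, the Cauchy–Schwarz inequality and (4.11) give
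$$h^\mu\Big\|\int\psi(\rho)e^{\mu\rho}x(t-he^\rho)\,d\rho\Big\|\le\frac1{2\pi}\int|\mathcal F\psi|\,\|\hat X\|\,d\omega\le CJ_\mu(t)^{1/2}.$$
By (1.1), $\|x(t-he^\rho)-x(t)\|\le C\|w\|_\infty h^\alpha$ on the support of $\psi$. The second relation in (4.12) now implies
$$\|x(t)\|\le C\big(h^{-\mu}J_\mu(t)^{1/2}+\|w\|_\infty h^\alpha\big).$$
Taking the infimum over $h>0$ gives (4.5). □

## 5. Proximity of Motions for Non-Gradient Aiming Maps

**Proposition 5.1.** *Let $\theta\in(0,\theta_\alpha)$, let $p\in\mathcal P_\theta$ be locally Lipschitz, and let $M,\lambda>0$. There is $K$ with the following property. If ${}^CD^\alpha s=w$ on $[0,T]$, $\|s(0)\|\le M$, $\|w\|_\infty\le M$, $\eta\ge0$ and*
$$\langle p(s),w\rangle\le\lambda\|s\|^2+\eta\quad\text{a.e.},$$
*then $\|s\|_\infty\le K(\|s(0)\|^2+\eta)^{\gamma(\theta)/2}$.*

*Proof.* Put $s_0=s(0)$, $\xi=s-s_0$ and $D=(\|s_0\|^2+\eta)^{1/2}$. The map $p_1(\cdot)=p(s_0+\cdot)-p(s_0)$ belongs to $\mathcal P_\theta$, and
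$$\langle p_1(\xi),w\rangle\le2\lambda\|\xi\|^2+CD^2-\langle p(s_0),w\rangle.$$
We have $\|p(s_0)\|\le CD$ and $I^{\alpha+2\nu}w=I^{2\nu}\xi$. So, for any fixed $\nu>0$,
$$J_\nu:=I^{\alpha+2\nu}\langle p_1(\xi),w\rangle\le C\big(I^{\alpha+2\nu}\|\xi\|^2+D^2+D\,I^{2\nu}\|\xi\|\big). \tag{5.1}$$

Fix $\nu$ with $\mu<\nu<\min\{2\mu,\ \mu+\alpha/2,\ (1-\alpha)/2\}$, and put $Z=I^{2\nu}\|\xi\|^2$. Then
$$I^{2\nu}\|\xi\|\le CZ^{1/2},\qquad I^{2\mu}\|\xi\|\le CZ^{1/2},\qquad I^{\alpha+2\mu}\|\xi\|^2\le CZ. \tag{5.2}$$
The first two bounds follow from the Cauchy–Schwarz inequality, the second one because $\nu<2\mu$. The third follows by comparing kernels, because $2\nu<\alpha+2\mu$.

By (4.6), (5.1) and (5.2), we have $Z\le C(I^\alpha Z+D^2+DZ^{1/2})$. Young's inequality and the Gronwall lemma give $Z\le CD^2$. Now (5.1) with $\mu$ in place of $\nu$, together with (5.2), gives $J_\mu\le CD^2$. By (4.5), $\|\xi\|_\infty\le CD^\gamma$. Finally, $\|s_0\|\le M^{1-\gamma}D^\gamma$. □

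**Theorem 5.1.** *Let $\theta\in(0,\theta_\alpha)$, and let $p\in\mathcal P_\theta$ be locally Lipschitz. For every system there is $K$ such that*
$$\mathcal E(d,\delta)\le K\big(d^2+\eta(\delta)\big)^{\gamma(\theta)/2},\qquad\mathcal E(d)\le Kd^{\gamma(\theta)},\qquad d\in(0,1],$$
*where $\eta$ is the function from Proposition 2.1.*

*Proof.* On bounded sets, $\|p(s)\|\le C\|s\|$. So Proposition 2.1 provides the hypotheses of Proposition 5.1. □

## 6. Exact Order of the Deviation for Smooth Aiming Maps

In this section, the aiming map satisfies
$$p(s)=As+O(\|s\|^2)\ \text{ as }s\to0,\qquad S=\tfrac12(A+A^\top)\ \text{ is positive definite}. \tag{6.1}$$
The *sector angle* of $A$ is
$$\theta=\arctan\|\Omega\|,\qquad\Omega=\tfrac12S^{-1/2}(A-A^\top)S^{-1/2},$$
where $\|\Omega\|$ is the operator norm. It vanishes exactly when $A$ is symmetric.

### 6.1. Reduction to a Scalar Complex Equation

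Let $\theta>0$. Since $\Omega$ is skew-symmetric, there are orthonormal vectors $e_1,e_2$ with $\Omega e_1=-(\tan\theta)e_2$. Define an injective real-linear map $L:\mathbb C\to\mathbb R^n$ by
$$L\zeta=S^{-1/2}\big((\operatorname{Re}\zeta)e_1+(\operatorname{Im}\zeta)e_2\big).$$
Then, for $\zeta,m\in\mathbb C$,
$$\langle AL\zeta,L(m\zeta)\rangle=|\zeta|^2(\operatorname{Re}m-\tan\theta\,\operatorname{Im}m). \tag{6.2}$$

**Proposition 6.1.** *There is $\varepsilon_0>0$ with the following property. Let $t_*\le T$, let $m:[0,t_*]\to\mathbb C$ be bounded and measurable, and let*
$${}^CD^\alpha\sigma=m\sigma,\qquad\operatorname{Re}m-\tan\theta\,\operatorname{Im}m\le\tfrac12,\qquad|\sigma|+|m\sigma|\le\varepsilon_0. \tag{6.3}$$
*Then system (2.2) satisfies $\mathcal E(d)\ge\|L\sigma\|_\infty$ whenever $d\ge\|L\sigma(0)\|$.*

*Proof.* For a partition $\Delta$ of diameter $\delta$, define $\sigma_\Delta$ step by step from
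$$({}^CD^\alpha\sigma_\Delta)(t)=\sigma_\Delta(t)+(m(t)-1)\sigma_\Delta(\tau_j),\quad t\in[\tau_j,\tau_{j+1}),\qquad\sigma_\Delta(0)=\sigma(0).$$
By (1.1), the nondecreasing function $r(t)=\max_{[0,t]}|\sigma_\Delta-\sigma|$ satisfies $r\le C_m(\delta^\alpha+I^\alpha r)$, with $C_m$ independent of $\Delta$. Hence $\sigma_\Delta\to\sigma$ uniformly as $\delta\to0$.

Put $x=L\sigma_\Delta$. On $[\tau_j,\tau_{j+1})$, put $\zeta=\sigma_\Delta(\tau_j)$ and $v(t)=L((m(t)-1)\zeta)$. Then ${}^CD^\alpha x=x+v$. For fine partitions, $|\zeta|\le2\varepsilon_0$ and $\|v\|\le2\|L\|\varepsilon_0$. By (6.1) and (6.2),
$$\langle p(L\zeta),v(t)\rangle\le|\zeta|^2\big(-\tfrac12+C\varepsilon_0\big),$$
where $C$ depends only on $p$. For small $\varepsilon_0$, the right-hand side is negative unless $\zeta=0$, in which case $v=0$. We also have $\|v\|\le1$ and $\|x(0)\|\le R_0$. It remains to apply Proposition 2.2. □

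### 6.2. Angles below the Critical One

**Proposition 6.2.** *If $0<\theta<\theta_\alpha$, then system (2.2) satisfies $\mathcal E(d)\ge cd^{\gamma(\theta)}$.*

*Proof.* By Proposition 4.1, there is $z=\mu+i\omega$ with $\arg G(z)=\pi/2-\theta$. Put
$$m_0=G(z),\qquad m(t)=m_0(T-t)^{-\alpha}.$$
Then $\operatorname{Re}m-\tan\theta\,\operatorname{Im}m=0$. Let $\sigma$ solve ${}^CD^\alpha\sigma=m\sigma$, $\sigma(0)=1$, on $[0,T)$. We compare it with the spiral $(T-t)^{-z}$.

Put $\Sigma(\rho)=\sigma(T-Te^{-\rho})$ for $\rho\ge0$. As in (4.7),
$$\Sigma-m_0\,k*\Sigma=1,$$
where $*$ is convolution on $[0,\infty)$. Let $e_z(\rho)=e^{z\rho}$, and apply the operator $\varphi\mapsto\varphi+z\,e_z*\varphi$ to both sides. We get
$$\Sigma+k_1*\Sigma=e_z,\qquad k_1=ze_z-m_0k-m_0z\,e_z*k. \tag{6.4}$$
By (4.8), $m_0\int_0^\infty e^{-zr}k(r)\,dr=1$. Therefore
$$k_1(\rho)=m_0z\int_0^\infty e^{-zr}\big(k(\rho+r)-k(\rho)\big)\,dr.$$
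The function $k$ decreases to $1/\Gamma(\alpha)$, and $k-1/\Gamma(\alpha)$ is integrable on $(0,\infty)$. Thus $k_1$ is integrable, and (6.4) implies
$$\Sigma^*(\rho):=\max_{[0,\rho]}|\Sigma|\ge ce^{\mu\rho},\qquad\rho\ge0. \tag{6.5}$$

Put $a=d/\|L\|$. For small $d$, choose $\rho>0$ such that
$$(1+|m_0|T^{-\alpha})\,e^{\alpha\rho}\,a\Sigma^*(\rho)=\varepsilon_0.$$
Then $a\sigma$ satisfies (6.3) on $[0,T-Te^{-\rho}]$. Its maximal modulus $R=a\Sigma^*(\rho)$ satisfies $R\ge ce^{-\alpha\rho}$ by the choice of $\rho$, and $R\ge cde^{\mu\rho}$ by (6.5). Hence $R^{\alpha+\mu}\ge cd^\alpha$. Proposition 6.1 completes the proof. □

### 6.3. The Critical Angle and Larger Angles

**Proposition 6.3.** *If $\theta\ge\theta_\alpha$, then system (2.2) satisfies $\inf_{d>0}\mathcal E(d)>0$.*

*Proof.* We use oscillations whose frequency decreases with time. Put
$$\beta=8^{1/(1-\alpha)},\qquad z_j=4^j+i\beta^j,\qquad t_j=2^{-j}.$$
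For $m=(i\beta^j)^\alpha$, we have
$$\operatorname{Re}m-\tan\theta\,\operatorname{Im}m=\beta^{j\alpha}\,\frac{\cos(\theta+\alpha\pi/2)}{\cos\theta}\le0.$$
Also $|z_j^\alpha-(i\beta^j)^\alpha|\le4^j\beta^{j(\alpha-1)}=2^{-j}$. So $m=z_j^\alpha$ satisfies the second condition in (6.3) for all large $j$.

Let $j_0$ be large, with $t_{j_0}\le T$, and let $N>j_0$. Define
$$m=z_N^\alpha\ \text{ on }[0,t_N],\qquad m=z_j^\alpha\ \text{ on }(t_{j+1},t_j],\quad j_0\le j<N.$$
Let ${}^CD^\alpha\sigma=m\sigma$, $\sigma(0)=1$ and $w=m\sigma$. We claim that, if $j_0$ is large enough independently of $N$, there are numbers $b_j\ne0$, $j_0\le j\le N$, with
$$\big|w(t)-b_je^{z_j(t-t_j)}\mathbf 1_{\{t>t_{j+1}\}}\big|\le e^{-2^j/3}|b_j|,\qquad t\in[0,t_j]. \tag{6.6}$$
The constants in the following downward induction depend only on $\alpha$.

For $j=N$, we have $w(t)=z_N^\alpha(\alpha^{-1}e^{z_Nt}+O(1))$ by (1.3). Take $b_N=\alpha^{-1}z_N^\alpha e^{z_Nt_N}$. The left-hand side of (6.6) is then at most $Ce^{-2^N/2}|b_N|$, which suffices.

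Assume (6.6) for $j+1$. On $[0,t_{j+1}]$, we have $|w|\le2|b_{j+1}|$ and $|1-z_j^\alpha/m|\le2$. Moreover,
$$1\le|w(0)|\le e^{-2^{j+1}/3}|b_{j+1}|. \tag{6.7}$$
Write the equation as ${}^CD^\alpha\sigma=z_j^\alpha\sigma+(1-z_j^\alpha/m)w$. The last term vanishes on $(t_{j+1},t_j]$. On this interval, (1.2) and (1.3) give
$$\sigma(t)=a_je^{z_j(t-t_{j+1})}+O(|b_{j+1}|),$$
where
$$\alpha a_j=e^{z_jt_{j+1}}+z_j^{1-\alpha}\int_0^{t_{j+1}}e^{z_j(t_{j+1}-\tau)}\Big(1-\frac{z_j^\alpha}{m(\tau)}\Big)w(\tau)\,d\tau.$$
Here $|e^{z_jt_{j+1}}|=e^{2^j/2}$. Substituting (6.6) for $j+1$ and using (6.7), we find
$$\frac{\alpha z_j^\alpha a_j}{b_{j+1}}=z_j\Big(1-\frac{z_j^\alpha}{z_{j+1}^\alpha}\Big)\frac{1-e^{-(z_{j+1}-z_j)t_{j+2}}}{z_{j+1}-z_j}+O\big(|z_j|e^{-2^j/6}\big).$$
As $j\to\infty$, we have $z_{j+1}/z_j\to\beta$ and $\operatorname{Re}(z_{j+1}-z_j)t_{j+2}\to\infty$. So the right-hand side tends to $(1-\beta^{-\alpha})/(\beta-1)>0$, uniformly in $N$.

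Thus $b_j=z_j^\alpha a_je^{z_jt_{j+1}}$ satisfies $|b_j|\ge ce^{2^j/2}|b_{j+1}|\ge|b_{j+1}|$. Since $t_j=2t_{j+1}$, the left-hand side of (6.6) is at most
$$C|z_j|^\alpha|b_{j+1}|\le C|z_j|^\alpha e^{-2^j/2}|b_j|.$$
This proves (6.6) when $j_0$ is large.

By (6.6), $|\sigma|\le|w|\le2|b_{j_0}|$ on $[0,t_{j_0}]$, and $|w(t_{j_0})|\ge|b_{j_0}|/2$. So the function $\varepsilon_0\sigma/(4|b_{j_0}|)$ satisfies (6.3). Its modulus at $t_{j_0}$ is at least $\varepsilon_0/(8|z_{j_0}|^\alpha)$, which does not depend on $N$. Its initial value tends to zero as $N\to\infty$, because $|b_{j_0}|\ge|b_N|\to\infty$. Proposition 6.1 completes the proof. □

### 6.4. The Exact Order

**Theorem 6.1.** *Let an aiming map satisfy (6.1), and let $\theta$ be the sector angle of $A$.*

*(i) Let $\theta<(1-\alpha)\pi/2$, and let $\gamma(\theta)$ be given by (4.4), with $\gamma(0)=1$. For every system there is $K$ such that $\mathcal E(d)\le Kd^{\gamma(\theta)}$ for all $d\in(0,1]$. For system (2.2), there is also $c>0$ such that $\mathcal E(d)\ge cd^{\gamma(\theta)}$ for all $d\in(0,1]$.*

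*(ii) Let $\theta\ge(1-\alpha)\pi/2$. For system (2.2), there is $c>0$ such that $\mathcal E(d)\ge c$ for all $d\in(0,1]$.*

*Proof.* For $\theta=0$, the lower bound follows from $\|s\|_\infty\ge\|s(0)\|$. The other lower bounds are Propositions 6.2 and 6.3.

For the upper bound, note that $\|p(s)-As\|\le C\|s\|^2$ on bounded sets. Put $\bar s=S^{1/2}s$ and $\bar w=S^{1/2}w$. Proposition 2.1 gives
$$\langle\bar s+\Omega\bar s,\bar w\rangle=\langle As,w\rangle\le C\|\bar s\|^2+\eta(\delta).$$
If $\theta=0$, apply Proposition 1.1 to $\|\cdot\|^2/2$ and then the Gronwall lemma. If $\theta>0$, put $\bar p(\xi)=\cos^2\theta\,(\xi+\Omega\xi)$. Since $\Omega\xi$ is orthogonal to $\xi$,
$$\|\bar p(\xi)-\xi\|^2=\sin^4\theta\,\|\xi\|^2+\cos^4\theta\,\|\Omega\xi\|^2\le\sin^2\theta\,\|\xi\|^2.$$
So $\bar p\in\mathcal P_\theta$, and Proposition 5.1 applies to $\bar p$ and $\bar s$. □

The linear map $\bar p$ in this proof has the sector angle $\theta$ itself. Applying Theorem 6.1 to it, we obtain the following.

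**Corollary 6.1.** *For every $\theta\in(0,\theta_\alpha)$, the exponent in the estimate $\mathcal E(d)\le Kd^{\gamma(\theta)}$ of Theorem 5.1 cannot be increased. For $\theta=\theta_\alpha$, the class $\mathcal P_\theta$ contains a linear map for which, in system (2.2), $\mathcal E(d)$ does not tend to zero as $d\downarrow0$.*

## 7. Examples

Let $n=2$ and $\alpha=1/2$, the dimension and the order used in the example of [7]. Consider system (2.2).

First, let $p$ be the rotation through an angle $\theta\in[0,\pi/2)$. Its sector angle is $\theta$, and $c_{1/2}=2\ln2$. By Theorem 6.1, for $\theta<\pi/4$ the deviation has the exact order $d^{\gamma(\theta)}$, where
$$\gamma(\theta)=1-\frac{\theta^2}{4\ln2}+o(\theta^2)\ \text{ as }\theta\downarrow0,\qquad\gamma(\theta)\to\frac23\ \text{ as }\theta\uparrow\frac\pi4.$$
At $\theta=\pi/4$, the exponent jumps to zero.

Second, take an integer $k\ge2$ and, in polar coordinates $(r,\varphi)$, put
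$$V=\tfrac12r^2h(\varphi)^2,\qquad h(\varphi)=1+2k^{-2}\cos k\varphi,\qquad p=\nabla V.$$
Then $\|p(s)-s\|\le C\|s\|/k$. For first order systems, the chain rule for $V$ shows that this map gives estimate (0.1). However, $h(0)+h''(0)<0$, so the sublevel sets of $V$ are not convex. A convex Lyapunov function for $p$ would be constant on the level curves of $V$, and hence a multiple of $V$. So none exists. By Theorem 3.1, $\mathcal E(d)\ge cd^\gamma$ with some $\gamma<1$, however large $k$ is.

## 8. Conclusion

For aiming maps satisfying (3.1), the convex Lyapunov function technique of [7] already covers every case in which estimate (0.1) holds for all systems. Both the gradient structure and the convexity are needed. For smooth maps satisfying (6.1), the loss caused by the absence of a gradient structure is given exactly by the exponent (4.4) below the critical angle. From that angle on, small initial distances no longer guarantee small deviations.

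The lower bounds are worst-case statements, and a particular system may behave better. We do not claim that the dependence on the partition diameter in Theorem 5.1 is optimal. The exact exponent for an individual nonlinear homogeneous map in Theorem 3.1(ii) remains open.
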